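# THE MYOPIC POLICY TRACKS AN ARBITRARILY WEAK GOOD ARM IN A POISSONIAN BANDIT ON THE INTEGERS

Claude

*Autonomous unpublished manuscript*

We consider a Poissonian bandit with an arm at every integer. One arm has intensity $\lambda$ and the others have intensity $\mu$, where $0<\mu<\lambda$. The good arm starts from a known position and performs an unobserved simple random walk, jumping to each neighbor at rate $a$. We prove that, for all values of the parameters, the myopic policy directs a positive long-run expected fraction of its input to the good arm. If $\lambda/\mu$ stays bounded and $\eta=(\lambda-\mu)/\sqrt{a\mu}$ tends to zero, then both this fraction and the best possible one are $\exp(-\Theta(1/\eta))$. In the same regime the fraction is zero for continuous-time Thompson sampling, and for every policy on $\mathbb Z^d$, $d\ge2$.

**Key words:** Many-Armed Bandit, Switching Arms, Myopic Policy, Random Walk, Thompson Sampling.

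**AMS subject classifications:** 93E20, 93E11, 60G35, 90B40.

## 1. Introduction

We study a many-armed version of the Poissonian bandit with switching arms. When the good arm does not move, it is optimal to use the arm which is most likely to be good. This was proved by Feldman [8] for two arms and by Rodman [15] for finitely many; for the Poissonian problem, see Presman and Sonin [14]. The rule remains optimal for two switching arms if the bad arm gives no reward (Donchev and Yushkevich [7], Donchev [6]) or if the switching is fast enough (Donchev [5]). Ahmad et al. [1] obtained a related result for independently changing arms.

In our model the arms are labelled by the integers. At time $t$, the arm $\xi_t$ has intensity $\lambda$ and all the others have intensity $\mu$, $0<\mu<\lambda$. The process $\xi_t$ is not observed, and jumps to each of its two neighbors at rate $a>0$. Unless otherwise stated, $\xi_0=0$. A controller divides a unit input flow among the arms according to a probability vector $u_t$. Arm $i$ then emits particles at rate $\lambda u_t(i)$ if $i=\xi_t$, and at rate $\mu u_t(i)$ otherwise. A policy $\pi=\{u_t\}$ must be predictable with respect to the observed particles. The expected number of particles up to time $T$ is $\mu T+(\lambda-\mu)R^\pi(T)$, where

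$$R^\pi(T)=E\int_0^T u_t(\xi_t)\,dt. \tag{1}$$

We say that $\pi$ *tracks* the good arm if $\liminf_{T\to\infty}R^\pi(T)/T>0$. The *myopic policy* $\varphi$ uses only the arms of largest posterior probability.

With infinitely many arms, the first question is whether tracking is possible at all. During a time $T$, a given arm near the origin is good for a time of order $\sqrt{T/a}$. This adds about $(\lambda-\mu)\sqrt{T/a}$ particles to a count whose standard deviation is about $\sqrt{\mu T}$. The ratio

$$\eta=\frac{\lambda-\mu}{\sqrt{a\mu}} \tag{2}$$

does not improve with $T$, so one might expect tracking to fail when $\eta$ is small.

We prove that there is no such threshold, and that the myopic policy itself always tracks. For bounded $\lambda/\mu$ and small $\eta$, its long-run fraction is at least $e^{-C/\eta}$, while no policy exceeds $e^{-c/\eta}$. Thus it is optimal up to the constant in the exponent; we do not claim that it is exactly optimal. The result is specific both to the policy and to the line. For small $\eta$, Thompson's rule [16], which divides the flow in proportion to the posterior probabilities, does not track, and no policy tracks in higher dimensions.

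Two other lines of work are close to ours. The theory of search for a moving target (Hellman [10], Brown [4], Li [12]) deals with conclusive detections, which correspond to $\mu=0$. Tracking with false alarms has been studied in statistical physics, as a directed polymer problem, when *all* sites are observed at once (Kim and Lamacraft [11], McCulloch and Nahum [13]). In that setting any signal is found to suffice on the line, but there is nothing to control. At the other extreme, if the controller stays at one arm, the likelihood ratio is a partition function of the marginal disordered pinning model. In discrete time, the characteristic scale of that model is exponential in $\eta^{-2}$ (Giacomin, Lacoin and Toninelli [9], Berger and Lacoin [2]). With feedback we find the exponent $\eta^{-1}$.

In Section 2, we describe the posterior process. In Section 3, we estimate its level sets and state the theorems. The truncations used there are in the spirit of De Giorgi and Nash. Section 4 contains the proof of the main theorem, and Section 5 the proofs of the negative results.

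## 2. The Posterior Process. The Myopic Policy

By a change of time, which does not affect $\eta$, we take $a=1$ in all proofs. Put $\varepsilon=(\lambda-\mu)/\mu$, so that $\eta^2=\mu\varepsilon^2$, and fix $K\ge\lambda/\mu$. The letters $c$ and $C$ denote positive constants which depend only on $K$ and may change from line to line.

We write $\nabla f(i)=f(i+1)-f(i)$ and $\Delta f(i)=f(i+1)+f(i-1)-2f(i)$. The unit mass at $i$ is $\delta_i$, and $\|\cdot\|_p$ is the norm of $\ell^p(\mathbb Z)$. The transition function $p_t(i)$ of the walk is symmetric, decreases in $|i|$, and satisfies the standard bounds

$$\|p_t\|_\infty+\|p_t\|_2^2\le C(1+t)^{-1/2},\qquad \|\nabla p_t\|_2^2\le C(1+t)^{-3/2}. \tag{3}$$

Let $n_t(i)$ count the particles from arm $i$. Let $P^0$ be the measure under which $n_t(i)$ has intensity $\mu u_t(i)$ for every $i$, so that the observations are independent of $\xi$. The density of the true measure $P$ with respect to $P^0$ on $[0,t]$ is

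$$\exp\Big(\ln(1+\varepsilon)\sum_i\int_0^t 1_{\{\xi_r=i\}}\,dn_r(i)-\mu\varepsilon\int_0^t u_r(\xi_r)\,dr\Big). \tag{4}$$

For a nonnegative summable $\rho\neq0$, set $Z=\sum_i\rho(i)$ and $M=\max_i\rho(i)$. By the Bayes rule, the posterior law of $\xi_t$ is $x_t=\rho_t/Z(\rho_t)$, where $\rho_0=x_0$ and

$$d\rho_t(i)=\Delta\rho_t(i)\,dt+\varepsilon\rho_{t-}(i)\,[dn_t(i)-\mu u_t(i)\,dt]. \tag{5}$$

Moreover, $Z(\rho_t)$ is the density of $P$ with respect to $P^0$ on the observations. We call $\rho$ *unimodal* if $\rho(j)\ge\min(\rho(i),\rho(k))$ whenever $i<j<k$.

**Proposition 2.1:** *There is a policy $\varphi$, unique up to null sets, for which $u_t$ is supported by the maximum points of $x_t$ for almost all $t$. Under this policy, if $x_0$ is unimodal, then so is $x_t$ for all $t$.*

**Proof:** The functional $\frac12\|\nabla f\|_2^2+\frac12\mu\varepsilon\|f\|_\infty^2$ is convex and continuous on $\ell^2$. Its subgradients at $f\ne0$ are the vectors $-\Delta f+\mu\varepsilon uf$, where $u$ is a probability vector on the maximum points of $|f|$. The gradient flow of a continuous convex functional on a Hilbert space has a unique Lipschitz solution from every initial point, and its velocity is minus the subgradient of least norm (Brézis [3, Theorem 3.1]). This solution satisfies the linear equation $d\rho/dt=\Delta\rho-\mu\varepsilon u\rho$, so it stays nonnegative and summable. It defines $\rho_t$ and $u_t$ between particles, which proves the first assertion.

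A particle raises a maximal coordinate, and this preserves unimodality. Between particles, consider the Lipschitz function

$$V(t)=\sup_{i<j<k}\,[\min(\rho_t(i),\rho_t(k))-\rho_t(j)].$$

If $V(t)>0$, the supremum is attained, and we may choose $i$ and $k$ to maximize $\rho_t$ on the two sides of $j$. Then $i$ and $k$ are local maxima, $j$ is a local minimum, and $u_t(j)=0$. By Equation (5), the expression in brackets has a nonpositive derivative. At almost every such $t$, this derivative equals $V'(t)$. Hence $V$ cannot become positive. ∎

For two arms, $\varphi$ reduces to the rule of [6], which splits the flow equally at a tie. Note that $R^\varphi(T)=E\int_0^TM(x_t)\,dt$.

In the rest of this section and in the lemmas below, the policy is $\varphi$, and $x_0$ is any unimodal law with a finite fourth moment. For a bounded stopping time $\tau$ of the observations, we write

$$\langle f\rangle=E\int_0^\tau f(x_t)\,dt.$$

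Given a unimodal $\rho$, a maximum point $i$ and $0\le y\le\varepsilon M$, put $\rho^y=\rho+y\delta_i$. This vector is unimodal, and

$$\rho\le\rho^y\le K\rho. \tag{6}$$

For a functional $\Phi$, primes will denote derivatives of $\Phi(\rho^y)$ in $y$, and $\dot\Phi$ the derivative in the direction $\Delta\rho$. Between particles, each functional used below changes at the rate $\dot\Phi-\mu\varepsilon M\sum_iu(i)\Phi'|_{y=0}$. A particle replaces $\rho$ by $\rho^{\varepsilon M}$.

Suppose that $\Phi$ is homogeneous of degree one. Applying Dynkin's formula under $P^0$, then Taylor's formula, and returning to $P$, we obtain

$$E\Phi(x_\tau)-\Phi(x_0)=\Big\langle\dot\Phi+\tfrac12\eta^2M^2\,\overline{\Phi''}\Big\rangle. \tag{7}$$

Here $\overline{\Phi''}$ is a weighted average of $\Phi''$ over the maximum points $i$ and over $y\in[0,\varepsilon M]$. The required integrability follows from the bounds $e^{-\mu\varepsilon t}p_t*x_0\le\rho_t\le K^{n_t}p_t*x_0$, where the total count $n_t$ is Poisson under $P^0$.

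We measure the spread of $\rho$ by

$$W=(Q/Z^2)^{1/4},\qquad Q=\sum_{i,j}\rho(i)\rho(j)(i-j)^4.$$

For a probability vector $x$ with mean $z_0$, and any real $z$, the inequalities of Jensen and Minkowski give

$$\sum_ix(i)(i-z_0)^4\le W^4\le16\sum_ix(i)(i-z)^4. \tag{8}$$

Combining this with Doob's inequality for the walk, we get

$$EW(x_\tau)^4\le Cw^4\quad\text{if } w\ge1,\ W(x_0)\le w,\ \tau\le w^2. \tag{9}$$

## 3. Estimates for the Level Sets of the Posterior

The noise in Equation (5) creates fluctuations of $\rho$ at every spatial scale. Under the myopic policy it enters only at the top of $\rho$, and the lower part of $\rho$ stays smooth on average. Each scale must therefore be carried by its own layer of the graph of $\rho$, and these layers add up to a high peak. In this section, we make this precise.

For $\ell>0$, let

$$q(\ell)=\min(M,\ell)+\sum_j(\rho(j)-\ell)^+=M+\sum_{j\ne i}(\rho(j)-\ell)^+,$$

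where $i$ is any maximum point. The function $q$ is continuous and nonincreasing, and $M\le q\le Z$. The function corresponding to $\rho^y$ is

$$q^y=q+y\le Kq. \tag{10}$$

For $s>0$, let $\ell_s$ be the unique root of $q(\ell)=s\ell$. It is nondecreasing and homogeneous of degree one in $\rho$. Furthermore, $\ell_1=M$, $\ell_s$ decreases in $s$, and $s\ell_s\in[M,Z]$ is nondecreasing in $s$. In particular, $\ell_{2s}\ge\ell_s/2$.

For every finite set $A$, we have $q(\ell)\ge\sum_A\rho-|A|\ell$. By (8), some interval with at most $C(1+W)$ points carries half of the mass. Hence

$$\ell_s\ge\frac{cZ}{s+W}\quad(s\ge1),\qquad M\ge\frac{cZ}{1+W}. \tag{11}$$

Let $J(\ell)$ be the sum of $|\nabla\rho(j)|$ over those $j$ for which $\ell$ lies between $\rho(j)$ and $\rho(j+1)$. If $\ell<M$ is not a value of $\rho$, then between particles

$$\frac{dq(\ell)}{dt}=-J(\ell)-\mu\varepsilon M,\qquad \dot q(\ell)=-J(\ell). \tag{12}$$

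Define $I_s=\int_0^{\ell_s}J(\ell)\,d\ell/\ell$. Considering each pair of neighbors separately, we see that

$$\|\nabla(\rho\wedge\ell)\|_2^2\le\int_0^\ell J(z)\,dz\le\ell I_s,\qquad \ell\le\ell_s. \tag{13}$$

Now fix a bounded stopping time $\tau$, and set

$$G=\langle M\rangle,\qquad N(s)=\eta^2\langle M^2/\ell_s\rangle,\qquad b=E\sqrt{1+W(x_\tau)},$$

$$\Gamma_s=\frac1{\ell_{2s}}-\frac1{\ell_{s/(2K)}},\qquad D(s)=\eta^2\langle M^2\Gamma_s\rangle=N(2s)-N\Big(\frac{s}{2K}\Big).$$

The function $N$ is finite and nondecreasing, and $N(1)=\eta^2G$. Our aim is to show that it grows.

**Lemma 3.1:** *For $s\ge2$,*

$$\langle I_s\rangle\le C\,D(s)/s+Cb. \tag{14}$$

**Proof:** Fix a smooth convex function $F$ with $F=0$ on $[0,\frac12]$ and $F'=1$ on $[1,\infty)$. The functional

$$\Phi=s\int_0^\infty\Big[F\Big(\frac{q(\ell)}{s\ell}\Big)-F\Big(\frac Z{s\ell}\Big)\Big]d\ell$$

is homogeneous of degree one. We have $0\le Z-q(\ell)\le\sum_j\rho(j)\wedge\ell\le\sqrt\ell\sum_j\sqrt{\rho(j)}$. Thus, at a probability vector $x$,

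$$0\le-\Phi\le\int_0^1\frac{1-q(\ell)}\ell\,d\ell\le2\sum_j\sqrt{x(j)}\le C\sqrt{1+W}.$$

The last step uses (8) and the Cauchy–Schwarz inequality with weights $1+(j-z_0)^2/(1+W)^2$.

Since $s\ge2$, the factor $F'(q/(s\ell))$ vanishes for $\ell\ge M$. Equation (12) therefore gives

$$\dot\Phi=-\int_0^\infty F'\Big(\frac{q}{s\ell}\Big)\frac{J(\ell)}{\ell}\,d\ell\le-I_s.$$

There is no difficulty at $\ell=0$. Indeed, for $\ell<\ell_s$ the integrand of $\Phi$, with the factor $s$ included, equals $(q-Z)/\ell$. This does not depend on $y$, and its time derivative $-J/\ell$ has a constant sign, so Tonelli's theorem applies.

Next, by (10), $F''(q^y/(s\ell))$ vanishes unless $s/(2K)\le q(\ell)/\ell\le s$, that is, unless $\ell_s\le\ell\le\ell_{s/(2K)}$. Since $F$ is convex,

$$\Phi''\le\frac1s\int_0^\infty F''\Big(\frac{q^y}{s\ell}\Big)\frac{d\ell}{\ell^2}\le\frac{C\Gamma_s}s.$$

Substituting these three bounds into Equation (7), we get (14). ∎

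**Lemma 3.2:** *There is a constant $C_0\ge1$, depending only on $K$, such that for $r\ge s\ge2$,*

$$N(r)\le C_0\Big[D(r)+\frac rs\,D(s)+\frac{s^2}{r^2}\,G+rb\Big]. \tag{15}$$

**Proof:** Let $k(j)=r^{-3}j(r-|j|)^+$. Since $k$ is odd, $k=\nabla h$ for a finitely supported $h$, and

$$\|k\|_1\le C,\qquad \frac cr\le\|k\|_2^2\le \frac Cr,\qquad \|\nabla k\|_2^2\le \frac C{r^3},\qquad \|h\|_2^2\le Cr.$$

Fix a smooth nonincreasing function $\chi$ which equals 1 on $[0,1]$ and 0 on $[2,\infty)$. We shall apply Equation (7) to $\Phi=UH$, where

$$U=\|k*\rho\|_2^2,\qquad H=\int_0^\infty\chi\Big(\frac{q(\ell)}{r\ell}\Big)\frac{d\ell}{\ell^2}.$$

These factors are homogeneous of degrees 2 and $-1$. Throughout we use the splitting $\rho=\rho\wedge\ell+(\rho-\ell)^+$, in which the second term has mass at most $q(\ell)$.

*Size of $\Phi$.* By unimodality, $\|\nabla(\rho\wedge\ell)\|_1\le2\ell$. Splitting at $\ell=\ell_r$, we get

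$$\sqrt U\le2\ell_r\|h\|_2+r\ell_r\|k\|_2\le C\sqrt r\,\ell_r. \tag{16}$$

Also $1/\ell_r\le H\le1/\ell_{2r}\le2/\ell_r$. Hence

$$0\le\Phi\le Cr\ell_r\le CZ. \tag{17}$$

*The term $\dot\Phi$.* By (12), $\dot H\ge0$. By (13), for every $\ell\le\ell_s$,

$$-\dot U=2\|\nabla k*\rho\|_2^2\le C\ell I_s+Cq(\ell)^2/r^3.$$

If $\ell_s\le3\ell_r$, we take $\ell=\ell_s\le M$ and obtain $-\dot U/\ell_r\le CI_s+Cs^2M/r^3$.

If $\ell_s>3\ell_r$, we take $\ell=\ell_r$ and obtain $-\dot U/\ell_r\le CI_s+C\ell_r/r$. In this case $M>3\ell_r$, while at most $q(\ell_r)/\ell_r=r$ arms satisfy $\rho>2\ell_r$. Thus $\rho\wedge3\ell_r$ falls by at least $\ell_r$ within $r$ steps. The Cauchy–Schwarz inequality and (13) give $\ell_r^2/r\le3\ell_rI_s$, so that $\ell_r/r\le3I_s$.

In both cases,

$$\dot\Phi\ge-CI_s-Cs^2M/r^3. \tag{18}$$

*The term $\Phi''$.* In this paragraph, $U$ and $H$ are evaluated at $\rho^y$, whereas $\ell_r$ and $\Gamma_r$ refer to $\rho$. From (6) and (16),

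$$U\le Cr\ell_r^2,\qquad |U'|\le2\sqrt U\,\|k\|_2\le C\ell_r,\qquad U''=2\|k\|_2^2\ge \frac cr,\qquad H\ge\frac1{K\ell_r}.$$

By (10), the derivatives of $\chi$ at $q^y/(r\ell)$ vanish unless $\ell_{2r}\le\ell\le\ell_{r/K}$, and there $\ell\ge\ell_r/2$. Therefore

$$|H'|\le\frac{C\Gamma_r}{r\ell_r},\qquad |H''|\le\frac{C\Gamma_r}{(r\ell_r)^2}.$$

It follows that

$$\Phi''=U''H+2U'H'+UH''\ge\frac c{r\ell_r}-\frac{C\Gamma_r}r. \tag{19}$$

Substituting (17), (18) and (19) into Equation (7), we get

$$cN(r)/r\le CD(r)/r+C\langle I_s\rangle+Cs^2G/r^3+C.$$

Since $b\ge1$, Lemma 3.1 now yields (15). ∎

**Lemma 3.3:** *For every $B\ge1$, there is a number $S$, independent of $x_0$ and $\tau$, such that $1\le S\le\exp\{C(1+\ln B+1/\eta)\}$ and*

$$G\le N(S)/B+Sb. \tag{20}$$

**Proof:** For $0<\theta\le1$, put

$$m=2\sqrt{C_0}/\theta,\qquad n=\lceil16C_0m\rceil,\qquad \Lambda(\theta)=m(4K)^n\le e^{C/\theta}.$$

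We claim that for $s\ge1$,

$$N(s)\ge\theta^2G\ge4C_0\Lambda(\theta)sb\quad\text{implies}\quad N(\Lambda(\theta)s)\ge4N(s). \tag{21}$$

Indeed, let $s_j=2K(4K)^js$ for $0\le j<n$, and apply (15) to $s_j$ and $r=ms_j$. Each of the last two terms contributes at most $\theta^2G/4\le N(s)/4$. Since $N(r)\ge N(s)$, we obtain

$$N(s)/2\le C_0\,[D(ms_j)+mD(s_j)].$$

Both $\sum_jD(s_j)$ and $\sum_jD(ms_j)$ telescope, and both are at most $N(\Lambda(\theta)s)$. Thus $nN(s)/2\le2C_0mN(\Lambda(\theta)s)$, which proves (21).

Now let $\theta_j=\min(1,2^j\eta)$, and let $j_0\ge0$ be the least integer with $4^{j_0}\eta^2\ge B$. Define

$$S=4C_0\theta_0^{-2}\prod_{j<j_0}\Lambda(\theta_j).$$

The bound on $S$ follows from $\sum_{j<j_0}1/\theta_j\le2/\eta+1+\log_4B$.

If $G\le Sb$, then (20) holds. Otherwise, starting from $N(1)=\eta^2G$, we may apply (21) successively with $\theta_0,\dots,\theta_{j_0-1}$. This gives $N(S)\ge4^{j_0}\eta^2G\ge BG$. ∎

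We can now state our results. They are proved in Sections 4 and 5, respectively.

**Theorem 3.1:** *Let $0<\mu<\lambda\le K\mu$, $a>0$ and $\xi_0=0$. There are positive constants $c$ and $C$, depending only on $K$, such that for all $T\ge1/a$,*

$$c\Big(\sqrt{T/a}+Te^{-C/\eta}\Big)\le R^\varphi(T)\le\sup_\pi R^\pi(T)\le C\Big(\sqrt{T/a}+Te^{-c/\eta}\Big). \tag{22}$$

*In particular, the myopic policy tracks the good arm whenever $0<\mu<\lambda$ and $a>0$.*

The $\beta$-discounted reward considered in [6] equals $v^\pi=\mu/\beta+(\lambda-\mu)\beta\int_0^\infty e^{-\beta T}R^\pi(T)\,dT$. Integrating (22), and using $0\le R^\pi(T)\le T$ for $T<1/a$, we get for $0<\beta\le a$

$$c\Big(\sqrt{\beta/a}+e^{-C/\eta}\Big)\le\frac{\beta v^\varphi-\mu}{\lambda-\mu}\le\sup_\pi\frac{\beta v^\pi-\mu}{\lambda-\mu}\le C\Big(\sqrt{\beta/a}+e^{-c/\eta}\Big).$$

**Theorem 3.2:** *Let $0<\mu<\lambda$, $a>0$ and $\xi_0=0$.*

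(*i*) *Let $\psi$ be Thompson's rule $u_t=x_{t-}$ on $\mathbb Z$. For every $K$, there is $\eta_0>0$ such that $R^\psi(T)\le Ca^{-1/3}T^{2/3}$ whenever $\lambda\le K\mu$ and $\eta\le\eta_0$.*

(*ii*) *Let the arms be labelled by $\mathbb Z^d$, and let $\xi$ jump to each neighbor at rate $a$. If $d=2$ and $\eta^2<4\pi$, then $\sup_\pi R^\pi(T)=o(T)$. If $d\ge3$, then $\sup_\pi R^\pi(T)$ is bounded in $T$ for every $\eta$.*

## 4. Main Result. (Proof of Theorem 3.1)

We first show that a widely spread posterior contracts.

**Lemma 4.1:** *There is a number $L$, with $2\le L\le Ce^{C/\eta}$, which has the following property. If $w=W(x_0)\ge L$ and*

$$\tau=w^2\wedge\inf\{t:W(x_t)\le w/2\},$$

*then $EW(x_\tau)^2\le w^2/2$.*

**Proof:** Let $B\ge2$, let $S$ be given by Lemma 3.3, and suppose that $w\ge L:=(BS)^2$. We apply Equation (7) to $\Phi=\sqrt Q=ZW^2$. We have

$$\dot Q=2\sum_{i,j}\rho(i)\rho(j)\,[12(i-j)^2+2]\le Z^2(24W^2+4).$$

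Before time $\tau$, we have $W\ge1$, and so $\dot\Phi\le14Z$.

The function $Q(\rho^y)$ is affine in $y$, because the diagonal terms of $Q$ vanish. By (8), its slope is $Q'=2\sum_j\rho(j)(j-i)^4\ge Q/(8Z)$. By (6), $Q(\rho^y)\le K^2Q$. Hence

$$\Phi''=-\frac{(Q')^2}{4Q(\rho^y)^{3/2}}\le-\frac{cW^2}Z.$$

Since $\Phi\ge0$ and $\tau\le w^2$, Equation (7) gives $\eta^2\langle M^2W^2\rangle\le Cw^2$.

Before time $\tau$, we also have $S+W\le6W^2/w$. Thus (11) yields $N(S)\le Cw$. By (9), $b\le C\sqrt w$. Lemma 3.3 now shows that

$$G\le Cw/B+CS\sqrt w\le Cw/B. \tag{23}$$

On the other hand, let $p=P(\tau=w^2)$. For $t<w^2$, the bounds (11) and (9) and the Cauchy–Schwarz inequality give

$$E\big[M(x_t)1_{\{\tau>t\}}\big]\ge\frac{cp^2}{E[1+W(x_t)]}\ge\frac{cp^2}w.$$

Therefore $G\ge cp^2w$, and (23) implies that $p^2\le C/B$. If $\tau<w^2$, then $W(x_\tau)\le w/2$. Using (9) once more, we get

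$$EW(x_\tau)^2\le w^2/4+Cw^2\sqrt p\le w^2\big(\tfrac14+CB^{-1/4}\big).$$

The last constant does not depend on $B$. It remains to choose $B$ large enough, depending only on $K$. ∎

*The lower bound.* By (9), (11) and Jensen's inequality,

$$E\int_0^{w^2}M(x_t)\,dt\ge cw\quad\text{if } w\ge1,\ W(x_0)\le w. \tag{24}$$

For $\xi_0=0$, this gives $R^\varphi(T)\ge c\sqrt T$ for $T\ge1$.

To obtain the linear term, we use a drift argument of Foster's type. Define stopping times $\sigma_0=0,\sigma_1,\dots$ as follows, writing $W_n=W(x_{\sigma_n})$. If $W_n\ge L$, let $\sigma_{n+1}-\sigma_n$ be the time $\tau$ of Lemma 4.1 for the process restarted at $\sigma_n$. The lemma applies by Proposition 2.1. If $W_n<L$, let $\sigma_{n+1}=\sigma_n+L^2$. Every step either lasts at least $L^2$ or halves a value of $W$ which was at least $L$. Hence $\sigma_n\to\infty$.

Let $E_n$ denote expectation given the observations up to $\sigma_n$. Then

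$$E_n\big[2W_{n+1}^2+\sigma_{n+1}\big]-2W_n^2-\sigma_n\le CL\,1_{\{W_n<L\}}\,E_n\int_{\sigma_n}^{\sigma_{n+1}}M(x_t)\,dt. \tag{25}$$

Indeed, if $W_n\ge L$, the left-hand side is nonpositive by Lemma 4.1. If $W_n<L$, it is at most $CL^2$ by (9), and we apply (24) with $w=L$.

We multiply (25) by $1_{\{\sigma_n<T\}}$, take expectations, and sum over $n<n_0$. The left-hand side telescopes, and the intervals which contribute to the right-hand side are disjoint subsets of $[0,T+L^2]$. Letting $n_0\to\infty$, we obtain

$$T\le2W(x_0)^2+CL\,R^\varphi(T+L^2). \tag{26}$$

For $\xi_0=0$, it follows that $R^\varphi(T)\ge cT/L$ when $T\ge2L^2$. For $1\le T\le2L^2$, the same bound follows from $R^\varphi(T)\ge c\sqrt T$. This proves the first inequality in (22). Note that (26) also proves tracking for every unimodal prior with a finite fourth moment.

*The upper bound.* Now let $\pi$ be any policy, and let $\xi_0=0$. Put $g(t)=(E^0\|\rho_t\|_\infty^2)^{1/2}$. Then

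$$R^\pi(T)=E^0\int_0^T\sum_iu_t(i)\rho_t(i)\,dt\le\int_0^Tg(t)\,dt.$$

The number $A=\sup_{t\le T}\sqrt{1+t}\,g(t)$ is finite, since $\|\rho_t\|_\infty\le K^{n_t}$. By Equation (5),

$$\rho_t=p_t+\varepsilon\sum_i\int_0^tp_{t-r}(\cdot-i)\,\rho_{r-}(i)\,[dn_r(i)-\mu u_r(i)\,dr].$$

Fix $t\le T$. Let $f_j$ be the part of the stochastic integral over the set $\mathcal T_j$ of those $r\in[0,t]$ for which $2^j\le1+t-r<2^{j+1}$. The isometry for stochastic integrals and (3) give

$$E^0\|f_j\|_2^2\le C\eta^22^{-j/2}\int_{\mathcal T_j}g^2\,dr,\qquad E^0\|\nabla f_j\|_2^2\le C\eta^22^{-3j/2}\int_{\mathcal T_j}g^2\,dr.$$

By Agmon's inequality $\|f\|_\infty^2\le2\|f\|_2\|\nabla f\|_2$, we get

$$E^0\|f_j\|_\infty^2\le C\eta^2A^2\,2^{-j}\int_{\mathcal T_j}\frac{dr}{1+r}.$$

If $2^{j+2}\le2+t$, then $1+r\ge(2+t)/2$ on $\mathcal T_j$, and the right-hand side is at most $C\eta^2A^2/(1+t)$. There are at most two other nonempty sets $\mathcal T_j$, and for them the same bound holds with an extra factor $\ln(2+t)$. Summing over $j$ by Minkowski's inequality, we obtain

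$$A\le C+C\eta A\ln(2+T).$$

Consequently, for all sufficiently small $\eta$, there is a time $T_1\ge e^{c/\eta}$ such that $R^\pi(T)\le C\sqrt T$ for every $\pi$ and every $T\le T_1$.

Given the whole past up to some time, including the path of $\xi$, the continuation of a policy is a policy for a walk with a known starting point. Thus $\sup_\pi R^\pi(T)$ is subadditive in $T$, and

$$\sup_\pi R^\pi(T)\le C\sqrt T+CT/\sqrt{T_1}.$$

For $\eta$ bounded away from zero, the last inequality in (22) follows from $R^\pi(T)\le T$. Theorem 3.1 is proved. ∎

## 5. Failure of Tracking. (Proof of Theorem 3.2)

(*i*) By Equation (5), under $P$ the process $x_t$ has drift $\Delta x_t$ and compensated jumps. Under $\psi$, a jump of size $\gamma_i(\delta_i-x)$ occurs at rate $\omega_i$, where

$$\gamma_i=\frac{\varepsilon x(i)}{1+\varepsilon x(i)},\qquad \omega_i=\mu x(i)(1+\varepsilon x(i)),\qquad \omega_i\gamma_i^2\le\eta^2x(i)^3.$$

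Put $f_v=p_v*x$, $Y=\|x\|_4^4$, and

$$\Phi(x)=\int_0^\infty\|f_v\|_4^4\,dv.$$

Then $\dot\Phi=-Y$. Since $\|f_v\|_4^4\le\min(Y,Cv^{-3/2})$, we also have $\Phi\le CY^{1/3}\le C$.

A jump at arm $i$ changes $f_v$ by $\gamma_i(p_v(\cdot-i)-f_v)$. This is at most $Kf_v$ in absolute value, because $x(i)p_v(\cdot-i)\le f_v$. Expanding the fourth power, we find that the drift of $\Phi(x_t)$ is at most

$$-Y+C\eta^2\sum_ix(i)^3\Big[\Phi(x)+\int_0^\infty\sum_jf_v(j)^2p_v(j-i)^2\,dv\Big]. \tag{27}$$

Let $x^*(i)$ be the largest average of $x$ over intervals centered at $i$. As a function of $z$, $p_v(z-j)$ is dominated by $p_v((|z-i|-|j-i|)^+)$. The latter function is nonincreasing in $|z-i|$ and has sum $1+2|j-i|p_v(0)$. Hence

$$f_v(j)\le\big(1+2|j-i|p_v(0)\big)\,x^*(i).$$

Together with (3), this gives $\sum_jf_v(j)^2p_v(j-i)\le C\min(x^*(i)^2,1/v)$. The integral in (27) is therefore at most

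$$C\int_0^\infty v^{-1/2}\min(x^*(i)^2,1/v)\,dv\le Cx^*(i).$$

By Hölder's inequality and the Hardy–Littlewood inequality $\|x^*\|_4\le C\|x\|_4$, we have $\sum_ix(i)^3x^*(i)\le CY$. Also $\sum_ix(i)^3\le Y^{2/3}$. So the expression (27) is at most $-(1-C\eta^2)Y$, and for small $\eta$ Dynkin's formula gives $E\int_0^\infty Y(x_t)\,dt\le C$. Finally, $\sum_ix(i)^2\le Y^{1/3}$, whence

$$R^\psi(T)=E\int_0^T\sum_ix_t(i)^2\,dt\le CT^{2/3}.$$

(*ii*) We use a standard change of measure. Let $p_t$ now be the transition function on $\mathbb Z^d$, and put

$$A=\int_0^Tp_t(0)\,dt,\qquad \zeta_t=\int_0^tu_r(\xi_r)\,dr.$$

Under $P^0$ the control is independent of the walk, and $p_t(i)\le p_t(0)$. Hence $E^0\zeta_T\le A$, and the event $\mathcal E=\{\zeta_T<2A\}$ has $P^0(\mathcal E)\ge\frac12$.

By (4), the relative entropy of $P^0$ with respect to $P$ on $[0,T]$ is

$$\mu[\varepsilon-\ln(1+\varepsilon)]\,E^0\zeta_T\le\eta^2A/2.$$

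It is also at least $P^0(\mathcal E)\ln(1/P(\mathcal E))-\ln2$. Thus $P(\mathcal E)\ge\frac14e^{-\eta^2A}$ for every policy.

We apply this bound, conditionally on the whole past, each time that $\zeta$ reaches a multiple of $2A$. The number of multiples reached by time $T$ is then dominated by a geometric variable, and

$$\sup_\pi R^\pi(T)\le8Ae^{\eta^2A}.$$

For $d=2$, we have $A\sim(4\pi)^{-1}\ln T$, so the right-hand side is $T^{\eta^2/(4\pi)+o(1)}$. For $d\ge3$, $A$ is bounded. Theorem 3.2 is proved. ∎

## References

[1] Ahmad, S.H.A., Liu, M., Javidi, T., Zhao, Q. and Krishnamachari, B., Optimality of myopic sensing in multichannel opportunistic access, *IEEE Trans. Inform. Theory* **55** (2009), 4040-4050.

[2] Berger, Q. and Lacoin, H., Pinning on a defect line: characterization of marginal disorder relevance and sharp asymptotics for the critical point shift, *J. Inst. Math. Jussieu* **17** (2018), 305-346.

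[3] Brézis, H., *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, Amsterdam 1973.

[4] Brown, S.S., Optimal search for a moving target in discrete time and space, *Oper. Res.* **28** (1980), 1275-1289.

[5] Donchev, D.S., On the two-armed bandit problem with non-observed Poissonian switching of arms, *Math. Methods Oper. Res.* **47** (1998), 401-422.

[6] Donchev, D.S., Exact solution of the Bellman equation for a β-discounted reward in a two-armed bandit with switching arms, *J. Appl. Math. Stoch. Anal.* **12**:2 (1999), 151-160.

[7] Donchev, D.S. and Yushkevich, A.A., Average optimality in a Poissonian bandit with switching arms, *Math. Methods Oper. Res.* **45** (1997), 265-280.

[8] Feldman, D., Contributions to the "two-armed bandit" problem, *Ann. Math. Stat.* **33** (1962), 847-856.

[9] Giacomin, G., Lacoin, H. and Toninelli, F.L., Marginal relevance of disorder for pinning models, *Comm. Pure Appl. Math.* **63** (2010), 233-265.

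[10] Hellman, O., On the effect of a search upon the probability distribution of a target whose motion is a diffusion process, *Ann. Math. Stat.* **41** (1970), 1717-1724.

[11] Kim, S.W.P. and Lamacraft, A., Planted directed polymer: inferring a random walk from noisy images, *Phys. Rev. E* **111** (2025).

[12] Li, Y., A proof of Ross's conjecture for two-site moving-target search, arXiv:2608.09368 (2026).

[13] McCulloch, E. and Nahum, A., Bayesian tracking of a diffusing target in two and three dimensions, arXiv:2609.00144 (2026).

[14] Presman, E.L. and Sonin, I.M., *Sequential Control with Incomplete Information*, Academic Press, New York 1990.

[15] Rodman, L., On the many-armed bandit problem, *Ann. Probab.* **6** (1978), 491-498.

[16] Thompson, W.R., On the likelihood that one unknown probability exceeds another in view of the evidence of two samples, *Biometrika* **25** (1933), 285-294.
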